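\documentclass{llncs}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Atoms}{\mathbb{A}}
\newcommand{\HSys}{\mathbb{H}}
\newcommand{\pfalse}{\mathfrak{f}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\pre}[1]{\operatorname{pre}\!|_{#1}}
\newcommand{\wck}{\omega_1^{\mathrm{CK}}}
\newcommand{\bparagraph}[1]{\par\vspace{.5\baselineskip}\noindent\textbf{#1} }
\let\emptyset\varnothing
\allowdisplaybreaks

\title{Alternating Forward and Backward Polyhedral Analyses of Horn Clauses
Can Take $\wck$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An abstract interpreter for Horn clauses can gain precision by running forward
and backward analyses in turn. The rounds may go on forever, and it is then
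natural to pass to their limit and continue. We determine how far this goes for
clauses in linear integer or real arithmetic. For convex polyhedra, with best
transformers and exact intersections at limit stages, the numbers of rounds
needed to prove non-recursive systems safe are exactly the computable successor
ordinals. On one non-recursive system, the iteration stabilises only at the
Church--Kleene ordinal $\wck$. Whether the limit proves a non-recursive system
safe is a $\Pi^1_1$-complete question. If every iterate has to be a polyhedron
and limits may be over-approximated, provability is again $\Pi^1_1$-complete,
with or without recursion, and no computable ordinal bounds the number of
rounds. The lower bounds use only linear clauses and predicates with at most
five arguments. In contrast, for intervals, octagons and other fixed templates,
the best iteration always stabilises before $\omega^2$, and this bound is sharp
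for intervals.
\end{abstract}

\section{Introduction}

Many verification tools reduce the safety of a program to a question about
constrained Horn clauses (CHCs): can the atom $\pfalse$, which stands for an
error, be derived? A forward analysis approximates the derivable atoms. A
backward analysis then keeps those that may contribute to deriving $\pfalse$.
Its result constrains the next forward analysis, and so on. If at some point no
atom is left, the system is safe.

A.~Bakhirkin and D.~Monniaux \cite{bm17} give a version of this alternation
that is exact on sets of atoms: there, a second round never adds anything. In
an abstract domain, further rounds do help. They show a program on which
polyhedral analysis benefits from a second forward pass, and they point out
that the sequence of rounds may descend forever. Their implementation therefore
stops after the fifth forward pass.

One would like to remove such a cut-off. For a single analysis, acceleration
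and policy iteration can sometimes compute the limit of an infinite iteration
exactly. We could hope to do the same for the sequence of rounds, and to resume
the alternation if the limit is not yet stable. This raises two questions. How
many rounds and limits can be useful? And how hard is it to tell whether they
will eventually prove safety?

In this paper, we answer both questions for linear arithmetic over $\Z$ or
$\R$. Consider polyhedral analysis with best transformers, and take exact
intersections at limit stages. For every computable ordinal $\alpha$, there is
a non-recursive system that is proven safe by $\alpha+1$ rounds and not by
$\alpha$ rounds. No further non-recursive systems are proven safe beyond the
computable ordinals, and for such systems eventual success is
$\Pi^1_1$-complete (Proposition~\ref{pr:main-best}). So the verdict of the
limit cannot be computed, even with an oracle for first-order arithmetic. For
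comparison, the existence of a safe polyhedral invariant, which is what an
ideal forward analysis looks for, was recently shown to be complete for
recursively enumerable problems \cite{monniaux26}.

An infinite intersection of polyhedra need not be a polyhedron, but this is not
the source of the difficulty. We also consider sequences that consist of
polyhedra only, where a limit may be replaced by any polyhedral
over-approximation. The existence of such a proof of safety is again
$\Pi^1_1$-complete, and the lengths of shortest proofs are computable ordinals
with no computable ordinal bound (Proposition~\ref{pr:main-proofs}). Here the
upper bounds hold for all systems, including recursive and non-linear ones.
What does make a difference is fixing the directions of the inequalities. In
every template domain the best alternation stabilises before $\omega^2$, and
for intervals no smaller bound holds (Proposition~\ref{pr:templates}).

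The systems in our polyhedral lower bounds correspond to loop-free programs
with five variables, and they differ from each other in a single clause. They
are all safe for an evident reason, and each finite stage of their analysis can
be computed exactly, without widening. All of the complexity is thus created by
the alternation itself.

\section{Background}

Throughout the paper, $\K$ is either $\Z$ or $\R$, and all statements hold for
both. An \emph{inequality} has the form $f \geq 0$, where $f$ is an affine
function, possibly constant, with rational coefficients. A subset of $\K^n$ is
\emph{definable} if it is given by an existential formula of linear arithmetic
with rational coefficients.

\bparagraph{CHCs.}
A \emph{system} is a finite set of clauses
$P \leftarrow \varphi, P_1, \dots, P_k$. Here $P$ and the $P_i$ apply
predicates to linear terms, and $\varphi$ is a quantifier-free formula of
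linear arithmetic. The nullary predicate $\pfalse$ occurs only in heads. A
system is \emph{linear} if $k \leq 1$ in every clause. It is
\emph{non-recursive} if the predicates can be ordered so that in every clause
those of the body precede that of the head.

An \emph{atom} is a predicate applied to elements of $\K$, and $\Atoms$ is the
set of all atoms. For $X \subseteq \Atoms$, we write
$X(p) = \{u \mid p(u) \in X\}$. A valuation that satisfies $\varphi$ turns a
clause into an \emph{instance}, whose head and body consist of atoms. The set
$\post(X)$ contains the heads of the instances whose body atoms all lie in $X$.
The restricted pre-condition $\pre{d}(X)$ of \cite{bm17} contains the body
atoms of the instances whose head lies in $X$ and whose body atoms all lie in
$d$. A system is \emph{safe} if $\pfalse$ is not in the least fixed point of
$\post$.

\bparagraph{Polyhedra and Hulls.}
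A \emph{polyhedron} is the set of solutions in $\K^n$ of finitely many
inequalities. We call a set \emph{closed} if it is the set of solutions of an
arbitrary family of inequalities, that is, an intersection of polyhedra. The
\emph{hull} $\rho(X)$ is the least closed superset of $X$. We apply these
notions to sets of atoms predicate by predicate.

The hull of a definable set is a polyhedron and can be computed. Over $\R$,
this follows from quantifier elimination and the description of polyhedra by
generators. Over $\Z$, a definable set is effectively semilinear \cite{gs66},
and its hull is generated by its base points and periods.

\bparagraph{Rounds.}
Let $b$, $d$ and $b'$ be closed sets of atoms. We say that $(d,b')$ is a
\emph{round from $b$} if
\begin{equation}
  \label{eq:round}
  \rho(\post(d)) \cap b \subseteq d, \qquad
  d \cap \{\pfalse\} \subseteq b', \qquad
  \pre{d}(b') \subseteq b'.
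\end{equation}
These are the conditions of \cite[Sect.~3.1]{bm17} for the goal $\pfalse$ and
the best transformers. The results of an analyser that uses widening or coarser
transformers satisfy them too. Note that $(b,b)$ is always a round from $b$.

The \emph{best round} takes the least $d$ that satisfies the first condition,
and then the least $b'$ that satisfies the other two. We denote this $b'$ by
$F(b)$. The map $F$ is monotone, and $F(b) \subseteq b'$ for every round
$(d,b')$ from $b$. In particular, $F(b) \subseteq b$.

In a non-recursive system, the best round takes one sweep through the
predicates in each direction:
\begin{equation}
  \label{eq:sweep}
  \begin{gathered}
  d(p) = \rho\big(\post(d)(p)\big) \cap b(p), \\
  b'(\pfalse) = d(\pfalse), \qquad
  b'(p) = \rho\big(\pre{d}(b')(p)\big) \text{ for } p \neq \pfalse.
  \end{gathered}
\end{equation}
In this case, if $b$ is polyhedral, then so are $d$ and $F(b)$.

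\subsection{Continuing the Alternation Past $\omega$}

\bparagraph{The Best Sequence.}
The most precise form of the alternation is the descending sequence
\[
  b_0 = \Atoms, \qquad b_{\alpha+1} = F(b_\alpha), \qquad
  b_\lambda = \bigcap_{\alpha<\lambda} b_\alpha
  \text{ for a limit ordinal } \lambda.
\]
The \emph{depth} of the system is the least $\alpha$ with
$b_{\alpha+1} = b_\alpha$. The analysis \emph{succeeds} if this $b_\alpha$ is
empty. Since $\pfalse \notin b$ implies $F(b) = \emptyset$, the empty set never
appears for the first time at a limit stage. So when the analysis succeeds, the
depth is a successor ordinal.

Success implies safety. Indeed, suppose that all atoms of some derivation tree
of $\pfalse$ lie in $b$. By \eqref{eq:round}, they lie in $d$, by induction
from the leaves, and then in $b'$, by induction from the root. Hence they lie
in every $b_\alpha$.

\bparagraph{Polyhedral Proofs.}
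For polyhedral sets of atoms $c$ and $c'$, let us write $c \to c'$ if $(d,c')$
is a round from $c$ for some polyhedral $d$. A \emph{polyhedral proof} of
length $\theta$ is a sequence $(c_\alpha)_{\alpha \leq \theta}$ of polyhedral
sets of atoms such that
\[
  c_0 = \Atoms, \qquad c_\alpha \to c_{\alpha+1}, \qquad
  c_\lambda \supseteq \bigcap_{\alpha<\lambda} c_\alpha
  \text{ for a limit } \lambda, \qquad c_\theta = \emptyset.
\]
The sequence need not be descending: it may drop an inequality and recover it
at a later limit stage. By induction, $b_\alpha \subseteq c_\alpha$. So if
there is a polyhedral proof of length $\theta$, the analysis succeeds and the
depth is at most $\theta$.

\subsection{Computable Ordinals and Counter Machines}
\label{sec:recursion}

An ordinal is \emph{computable} if it is the order type of a decidable
well-order on a decidable subset of $\N$. The least ordinal that is not
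computable is $\wck$. A property of integers is $\Pi^1_1$ if it can be written
as a universal quantifier over sets of integers followed by an arithmetical
formula. It is \emph{hyperarithmetical} if both it and its negation are
$\Pi^1_1$. A $\Pi^1_1$-complete set (under many-one reductions) is not
hyperarithmetical. We use two classical facts.

\bparagraph{Inductive Definitions.}
Let $\Gamma$ be a monotone operator on subsets of $\N$ such that the relation
$k \in \Gamma(S)$ is arithmetical in $k$ and $S$. Its stages are
$\Gamma^0 = \emptyset$ and $\Gamma^{\alpha+1} = \Gamma(\Gamma^\alpha)$, with
unions at limits. Its least fixed point $\Gamma^\infty$ is $\Pi^1_1$, uniformly
in the formula that defines $\Gamma$. Moreover,
$\Gamma^\infty = \bigcup_{\alpha<\wck} \Gamma^\alpha$, and $\Gamma^\alpha$ is
hyperarithmetical for every $\alpha < \wck$ \cite{spector61,hinman78}.

\bparagraph{Recurrence.}
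A non-deterministic two-counter machine has a finite set $Q$ of states, some of
which are \emph{accepting}, and finitely many transitions $(v,\mathit{op},w)$.
Its configurations are pairs $(v,n) \in Q \times \N^2$. Let $e_1,e_2$ be the
unit vectors. The operations $\mathit{inc}_i$, $\mathit{dec}_i$ and
$\mathit{zero}_i$ add $e_i$, $-e_i$ and $0$ to $n$, respectively. The operation
$\mathit{dec}_i$ is disabled when $n_i = 0$, and $\mathit{zero}_i$ is disabled
when $n_i > 0$. A computation is \emph{recurrent} if it visits accepting states
infinitely often, and a configuration is recurrent if such a computation starts
from it.

There is a machine with a state $v_0$ for which the set
\[
  N = \{ n \in \N^2 \mid (v_0,n) \text{ is not recurrent} \}
\]
is $\Pi^1_1$-complete (cf.\ \cite{hps83,ah94}). Indeed, the absence of an
infinite branch in a computable tree is $\Pi^1_1$-complete. A register machine
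that is given the index of a tree can guess a branch one number at a time, and
pass through an accepting state whenever it has checked that the new node is in
the tree. Two counters suffice to simulate it \cite{minsky67}. We fix such a
machine for the rest of the paper.

\section{Programming the Alternation}

We proceed in two steps. First, we make the rounds on a non-recursive system
iterate a map of our choice. Then we choose a map whose iteration decides
recurrence. The first step relies on the following effect.

\bparagraph{Example 1 -- Spurious Atoms That Support Each Other.}
Let $z = \pm 1$ abbreviate $z = 1 \lor z = -1$, and consider the system
\begin{align*}
  p(z) &\leftarrow z = \pm 1 &
  r(z) &\leftarrow z = \pm 1,\ p(0) \\
  r(0) &\leftarrow z = \pm 1,\ p(z) &
  \pfalse &\leftarrow z = \pm 1,\ r(z)
\end{align*}
Only $p(\pm 1)$ and $r(0)$ are derivable. The forward analysis adds $p(0)$ when
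it takes a hull, and so obtains $r(\pm 1)$ and $\pfalse$. The backward analysis
adds $r(0)$ when it takes a hull, and so keeps $p(\pm 1)$. Both predicates stay
at $[-1,1]$ forever. Notice that a clause can \emph{read} the middle point of
the interval, while the survival of the end points is decided by other clauses.
We will attach such an interval to every point of a four-dimensional set.

\subsection{From Networks to Clauses}

We write the points of $\K^4$ as $u = (x_1,x_2,y,t)$, with $x = (x_1,x_2)$, and
we let
\[
  B = \{ u \mid |x_1| \leq y,\ |x_2| \leq y,\ t \geq 0 \}, \qquad
  g(u) = 1 + y + t.
\]
On $B$, the function $g$ is at least $1$ and bounds the absolute value of every
coordinate. For $X \subseteq B$, we define three subsets of $\K^5$:
\begin{gather*}
  X^{\pm} = \{ (u,z) \mid u \in X,\ z = \pm g(u) \}, \qquad
  X^{\circ} = X \times \{0\}, \\
  X^{\Box} = \{ (u,z) \mid u \in X,\ |z| \leq g(u) \}.
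\end{gather*}
The end points determine what a hull adds in the middle, but the middle points
have no influence on the ends.

\begin{proposition}
  \label{pr:hull}
  Let $X,Y \subseteq B$. Then $\rho(X^\pm) = \rho(X)^\Box$ and
  $\rho(X^\pm \cup Y^\circ) \cap B^\pm = \rho(X)^\pm$.
\end{proposition}
\begin{proof}
  The set $\rho(X)^\Box$ is closed and contains $X^\pm$. Conversely, let
  $f(u) + az \geq 0$ hold on $X^\pm$. Both inequalities $f \pm ag \geq 0$ hold
  on $X$, hence on $\rho(X)$. So $f(u) + az \geq 0$ holds on $\rho(X)^\Box$.

  This also gives the inclusion $\supseteq$ of the second equality. For the
  other inclusion, let $f \geq 0$ hold on $X$, and choose $C \in \N$ such that
  $f + Cg \geq 0$ on $B$. The two inequalities $f(u) + C(g(u) \mp z) \geq 0$
  hold on $X^\pm$ and on $Y^\circ$, hence on the hull of the union. At a point
  of $B^\pm$, one of them reads $f(u) \geq 0$. \qed
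\end{proof}

\bparagraph{Networks.}
A \emph{network} consists of a finite rooted tree of \emph{nodes} and a finite
set of \emph{links} $(v,R,w)$, where $v$ and $w$ are nodes and
$R \subseteq B \times B$ is a polyhedron. The links are independent of the tree
and may form cycles. For a family $X = (X_v)$ of closed subsets of $\K^4$, let
\begin{align*}
  D_v(X) &= B \cap X_v \cap
    \bigcap \{ X_w \mid w \text{ is an ancestor of } v \}, \\
  E_v(X) &= \{ u \mid (u,u') \in R \text{ for some link } (v,R,w)
    \text{ and some } u' \in D_w(X) \}, \\
  \Phi_v(X) &= D_v(X) \cap \rho(E_v(X)).
\end{align*}
We compare families node by node. The maps $D$, $E$ and $\Phi$ are monotone, we
have $\Phi(X) \subseteq D(X) \subseteq X$, and $\Phi(X)$ depends only on
$D(X)$. Let $X^0_v = \K^4$ and $X^{\alpha+1} = \Phi(X^\alpha)$, with
intersections at limits. We write $D^\alpha$ for $D(X^\alpha)$.

\bparagraph{The Clauses.}
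A \emph{trigger} is a node $o$ together with a definable set
$T \subseteq \K^4$. Given a network and a trigger, the system $\HSys(o,T)$ has
predicates $s_v$, $p_v$, $q_v$ for every node $v$, a unary predicate $r$, and
the clauses below. Every clause that mentions $u$ also carries the constraint
$u \in B$.
\begin{align}
  s_v(u) &\leftarrow \mathit{true}
    && \text{if $v$ is the root} \label{c:root} \\
  s_v(u) &\leftarrow p_w(u,0)
    && \text{if $w$ is the parent of $v$} \label{c:parent} \\
  p_v(u,z) &\leftarrow z = \pm g(u),\ s_v(u) \label{c:sp} \\
  q_v(u,0) &\leftarrow z = \pm g(u),\ p_v(u,z) \label{c:pq} \\
  q_v(u,z) &\leftarrow z = \pm g(u) \land (u,u') \in R,\ p_w(u',0)
    && \text{for a link $(v,R,w)$} \label{c:link} \\
  r(0) &\leftarrow z = \pm g(u),\ q_v(u,z) \label{c:qr} \\
  r(z) &\leftarrow z = \pm 1 \land u \in T,\ p_o(u,0) \label{c:trigger} \\
  \pfalse &\leftarrow z = \pm 1,\ r(z) \label{c:goal}
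\end{align}
The existentially quantified variables in the definition of $T$ become
variables of clause \eqref{c:trigger}, which is the only clause that depends on
the trigger.

The system is linear. It is non-recursive: list the $s_v$ and $p_v$ from the
root downwards, then all the $q_v$, then $r$ and $\pfalse$. It is also safe.
Since $g \geq 1$ on $B$, no atom $p_v(u,0)$ is derivable, and so neither are
$r(\pm 1)$ and $\pfalse$.

For a closed set of atoms $b$, let $\sigma(b)$ be the family $(b(s_v))_v$. We
call $b$ \emph{regular} if it contains $\pfalse$, $r(1)$ and $r(-1)$, and if
for every $v$,
\[
  b(p_v) \supseteq D_v(\sigma(b))^\pm, \qquad
  b(q_v) \supseteq E_v(\sigma(b))^\pm \cup D_v(\sigma(b))^\circ.
\]

\begin{proposition}
  \label{pr:round}
  Let $b$ be regular and let $X = \sigma(b)$. If $D_o(X) \cap T = \emptyset$,
  then $F(b) = \emptyset$. Otherwise, $F(b)$ is regular and
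  $\sigma(F(b)) = \Phi(X)$.
\end{proposition}
\begin{proof}
  We omit the argument $X$, follow \eqref{eq:sweep}, and use
  Proposition~\ref{pr:hull} throughout.

  In the forward sweep, induction from the root gives $d(s_v) = D_v$ and
  $d(p_v) = D_v^\Box$. Indeed, clause \eqref{c:root} or \eqref{c:parent}
  produces the closed set $B$ or $D_w$, whose intersection with $b(s_v)$ is
  $D_v$. Clause \eqref{c:sp} then produces $D_v^\pm$, whose hull lies in
  $b(p_v)$ by regularity. Similarly, clauses \eqref{c:pq} and \eqref{c:link}
  give $d(q_v) = \rho(E_v^\pm \cup D_v^\circ)$.

  If $D_o \cap T = \emptyset$, clause \eqref{c:trigger} produces nothing. Then
  $d(r) \subseteq \{0\}$, so $\pfalse \notin d$ and $F(b) = \emptyset$.
  Otherwise, $d(r) = [-1,1]$ and $\pfalse \in d$, and we compute $b' = F(b)$ in
  the backward sweep.

  Clause \eqref{c:goal} gives $b'(r) = [-1,1]$, which contains $0$. The
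  predicate $q_v$ occurs in the body of clause \eqref{c:qr} only, so
  \[
    b'(q_v) = \rho\big(d(q_v) \cap B^\pm\big) = \rho(E_v)^\Box.
  \]
  To $p_v$, clause \eqref{c:pq} now contributes
  $(D_v \cap \rho(E_v))^\pm = \Phi_v^\pm$. Clauses \eqref{c:parent},
  \eqref{c:link} and \eqref{c:trigger} contribute a set $Y_v^\circ$ with
  $Y_v \subseteq B$. Hence $b'(p_v) = \rho(\Phi_v^\pm \cup Y_v^\circ)$. Since
  $\Phi_v$ is closed, $b'(p_v) \cap B^\pm = \Phi_v^\pm$, and clause
  \eqref{c:sp} gives $b'(s_v) = \Phi_v$.

  Finally, $b'$ is regular, because
  $D_v(\Phi(X)) \subseteq \Phi_v \subseteq \rho(E_v)$ and
  $E_v(\Phi(X)) \subseteq E_v$. \qed
\end{proof}

In this proof, $\post(d)(p)$ is always either closed or contained in $b(p)$. So
the same rounds result if the forward analysis intersects with $b$
\emph{before} it takes the hull, as in the emulation of the alternation by
query-answer transformations \cite[Sect.~3.2]{bm17}.

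\begin{proposition}
  \label{pr:depth}
  If $\alpha$ is the least ordinal with $D^\alpha_o \cap T = \emptyset$, then
  the analysis of $\HSys(o,T)$ succeeds and the depth is $\alpha+1$. If there
  is no such ordinal, the analysis does not succeed, and
  $\sigma(b_\beta) = X^\beta$ for all $\beta$.
\end{proposition}
\begin{proof}
  The set $\Atoms$ is regular. Intersections of regular sets are regular,
  because $D$ and $E$ are monotone. By Proposition~\ref{pr:round} and
  induction, $b_\beta$ is regular, hence non-empty, and
  $\sigma(b_\beta) = X^\beta$, provided that $D^\gamma_o$ meets $T$ for all
  $\gamma < \beta$. In the first case, Proposition~\ref{pr:round} also gives
  $b_{\alpha+1} = \emptyset$. \qed
\end{proof}

\bparagraph{Example 2 -- A Countdown.}
Take a single node $o$, with a link to itself that decreases $t$ by one and
keeps the other coordinates. Then $D_o^k = B \cap \{t \geq k\}$ and
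$D_o^\omega = \emptyset$, so $\HSys(o,B)$ has depth $\omega+1$. Each round
excludes one more value of the countdown, and the limit excludes them all.

\subsection{From Counter Machines to Networks}

We represent a counter value $n$ by the point $(n,|n|^2)$ of a paraboloid,
where $|n|$ is the Euclidean norm. Such a point can be separated from all the
others by one inequality, which uses the function
\[
  \ell_n(u) = y - 2\,n \cdot x + |n|^2 \qquad (n \in \Z^2).
\]
This device comes from D.~Monniaux \cite{monniaux19,monniaux26}, who uses a
parabola and its tangents in the same way. For $\delta \in \Z^2$, let
\[
  M_\delta = \{ (u,u') \in B \times B \mid
    x' = x + \delta,\ y' = y + 2\,\delta \cdot x + |\delta|^2 \}.
\]
Expanding the definitions gives
\begin{align}
  \ell_n(u) &= \ell_{n+\delta}(u') && \text{for } (u,u') \in M_\delta,
    \label{eq:shift} \\
  \ell_{n-e_i}(u) &= \ell_n(u) + 2x_i - 2n_i + 1 && \text{for all } u.
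    \label{eq:neighbour}
\end{align}

\bparagraph{The Network of the Machine.}
The root is a new node $h_1$. Its only child is a new node $h_2$, and the
children of $h_2$ are the states of the machine. For $i = 1,2$, there is a link
$(h_i, M_{-e_i}, h_i)$. A transition $(v,\mathit{op},w)$ that adds $\delta$ to
the counters gives a link $(v,R,w)$, where $R$ is $M_\delta$ restricted by
\begin{itemize}
  \item $x'_i \geq 0$, if $\mathit{op} = \mathit{dec}_i$;
  \item $x'_i = 0$, if $\mathit{op} = \mathit{zero}_i$;
  \item $t' = t - 1$, if $v$ is not accepting.
\end{itemize}
Thus $t$ counts down to the next accepting state, where it is chosen afresh.
The nodes $h_1$ and $h_2$ serve to establish the inequalities $\ell_n \geq 0$.
From now on, we use this network only. We first show that recurrent
configurations are never removed.

\begin{proposition}
  \label{pr:survive}
  For every ordinal $\alpha$, the set $D^\alpha_{h_1}$ is non-empty. If $(v,n)$
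  is recurrent, then $D^\alpha_v$ contains a point where $\ell_n = 0$.
\end{proposition}
\begin{proof}
  For $n \in \Z^2$ and $k \in \N$, let
  $\langle n,k \rangle = (n_1,n_2,|n|^2,k)$. This point lies in $B$, the
  function $\ell_n$ vanishes on it, and $M_\delta$ relates it to every
  $\langle n+\delta,k' \rangle$. Let $W_{h_1} = W_{h_2}$ be the set of all
  these points. For a state $v$, let $W_v$ contain $\langle n,k \rangle$
  whenever some recurrent computation from $(v,n)$ first visits an accepting
  state after exactly $k \geq 0$ steps.

  For every node $v$, we have $W_v \subseteq B$, and $W_v \subseteq W_w$ for
  the ancestors $w$ of $v$. Also, every $u \in W_v$ is related by some link
  $(v,R,w)$ to a point of $W_w$; for a state, take the first transition of the
  computation. So $W \subseteq X$ implies $W \subseteq D(X)$ and
  $W \subseteq E(X)$, and hence $W \subseteq \Phi(X)$. By induction,
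  $W \subseteq D^\alpha$ for all $\alpha$. \qed
\end{proof}

For the converse, we have to deal with the points that hulls add and that do
not represent configurations. We do so by reasoning about inequalities only.
Let us call a family $Y$ \emph{stable} if $Y \subseteq \Phi(P)$ for every
family of \emph{polyhedra} $P \supseteq Y$.

\begin{proposition}
  \label{pr:remove}
  If $Y$ is stable and the configuration $(v,n)$ is not recurrent, then
  $\ell_n \geq 1$ holds on $Y_v$.
\end{proposition}
\begin{proof}
  We write $v \models \psi$ if the inequality $\psi$ holds on $Y_v$. We say
  that a link $(v,R,w)$ \emph{enforces} $\psi$ if there is an inequality $\chi$
  with $w \models \chi$, such that $(u,u') \in R$ and $\chi(u')$ together imply
  $\psi(u)$. Stability gives two rules.
  \begin{enumerate}
    \item[(A)] $Y_v \subseteq B$, and if $w \models \psi$ for an ancestor $w$
    of $v$, then $v \models \psi$.
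    \item[(B)] If every link from $v$ enforces $\psi$, then $v \models \psi$.
  \end{enumerate}
  For (A), let $\psi$ define $P_w$, let the other members of $P$ be $\K^4$, and
  use $Y_v \subseteq D_v(P)$. For (B), choose one $\chi$ for each link from
  $v$, and let the inequalities chosen for the links into $w$ define $P_w$.
  Then $\psi$ holds on $E_v(P)$, hence on $\rho(E_v(P)) \supseteq Y_v$.

  \emph{Step 1: every state satisfies $\ell_n \geq 0$ for all $n \in \N^2$.}
  We have $\ell_0 = y \geq 0$ on $B$. By \eqref{eq:shift} and (B), if
  $h_i \models \ell_n \geq 0$, then $h_i \models \ell_{n+e_i} \geq 0$. So $h_1$
  satisfies $\ell_n \geq 0$ for $n \in \N \times \{0\}$. By (A), so does $h_2$,
  which then satisfies it for all $n \in \N^2$. By (A) again, so do the states.

  \emph{Step 2: the link of a transition that is disabled at $n \in \N^2$
  enforces $\ell_n \geq 1$.}
  Let the link relate $u$ to $u'$. We use \eqref{eq:shift} and
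  \eqref{eq:neighbour}. For $\mathit{dec}_i$ with $n_i = 0$,
  \[
    \ell_n(u) = \ell_{n-e_i}(u') = \ell_n(u') + 2x'_i + 1 \geq \ell_n(u') + 1.
  \]
  For $\mathit{zero}_i$ with $n_i \geq 1$,
  \[
    \ell_n(u) = \ell_n(u') = \ell_{n-e_i}(u') + 2n_i - 1
    \geq \ell_{n-e_i}(u') + 1.
  \]
  In both cases, Step 1 provides the inequality $\chi$.

  \emph{Step 3: extracting a computation.}
  Call $(v,n)$ \emph{alive} if $v \not\models \ell_n \geq 1$. We show that from
  an alive configuration, some finite computation ends with a transition out of
  an accepting state and arrives at an alive configuration. By repeating this,
  we see that alive configurations are recurrent, as required.

  Let $u \in Y_v$ satisfy $\ell_n(u) < 1$. Choose an integer $J \geq 1$ with
  $J\ell_n(u) + t < J$, where $t$ is the last coordinate of $u$. For
  $m \in \N^2$ and $0 \leq j \leq J$, let $\psi_{m,j}$ be the inequality
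  $J\ell_m + t \geq j$. Then $v \not\models \psi_{n,J}$.

  Suppose that $w \not\models \psi_{m,j}$ for a state $w$. By Step 1 and (A),
  $j \geq 1$. By (B), some link from $w$ does not enforce $\psi_{m,j}$. Since
  $t \geq 0$ on $B$ and $j \leq J$, this link does not enforce $\ell_m \geq 1$
  either. By Step 2, its transition is enabled at $(w,m)$ and leads to some
  $(w',m')$. By \eqref{eq:shift}, $(w',m')$ is alive, for otherwise the link
  would enforce $\ell_m \geq 1$. If $w$ is accepting, we are done. If not, then
  on this link $\psi_{m,j}(u)$ is equivalent to $\psi_{m',j-1}(u')$. Hence
  $w' \not\models \psi_{m',j-1}$, and we continue from $(w',m')$. As $j$
  decreases and stays positive, we are done after at most $J$ transitions. \qed
\end{proof}

\section{The Number of Rounds for Polyhedra}

\bparagraph{Upper Bounds.}
Both forms of the alternation are inductive definitions in the sense of
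Sect.~\ref{sec:recursion}. For the best sequence, the objects being defined are
the valid inequalities. For polyhedral proofs, we use the following monotone
operator on collections $S$ of polyhedral sets of atoms, where
$\bigcap S = \Atoms$ if $S$ is empty:
\[
  \Gamma(S) = \big\{ c' \bigm| c \to c' \text{ for some polyhedral }
    c \supseteq \textstyle\bigcap S \big\}.
\]
The next two propositions are proven in Appendix~\ref{apx:proofs}.

\begin{proposition}
  \label{pr:upper-best}
  For non-recursive systems, the depth is at most $\wck$, it is computable when
  the analysis succeeds, and success is a $\Pi^1_1$ property. Moreover, for a
  fixed non-recursive system and a fixed $\alpha < \wck$, the relation
  \[
    \big(b_\alpha(p_1) \times \dots \times b_\alpha(p_k)\big) \cap L = \emptyset
  \]
  between predicates $p_1,\dots,p_k$ and definable sets $L$ is
  hyperarithmetical.
\end{proposition}

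\begin{proposition}
  \label{pr:upper-proofs}
  An arbitrary system has a polyhedral proof iff
  $\emptyset \in \Gamma^\infty$. This property of systems is $\Pi^1_1$, and
  when it holds, there is a polyhedral proof of length below $\wck$.
\end{proposition}

\bparagraph{Lower Bounds.}
For $n \in \N^2$, let $T_n = \{u \mid \ell_n(u) \leq 0\}$ and
$\HSys_n = \HSys(v_0,T_n)$. Also let $\HSys_* = \HSys(h_1,B)$. Recall that
$n \in N$ means that $(v_0,n)$ is not recurrent.

\begin{proposition}
  \label{pr:equivalence}
  The following are equivalent: (i) $n \in N$; (ii) $\HSys_n$ has a polyhedral
  proof; (iii) the analysis of $\HSys_n$ succeeds.
\end{proposition}
\begin{proof}
  We know that (ii) implies (iii). By Propositions~\ref{pr:depth}
  and~\ref{pr:survive}, (iii) implies (i). Now assume that (i) holds and (ii)
  fails, so that $\emptyset \notin \Gamma^\infty$. Let
  $Z = \bigcap \Gamma^\infty$ and $Y = \sigma(Z)$.

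  Take any family of polyhedra $P \supseteq Y$. Let $c$ be given by
  $c(s_v) = P_v$ and contain all atoms of the other predicates. Then $c$ is
  regular and polyhedral, and it contains $Z$. As the system is non-recursive,
  $c \to F(c)$, and so $F(c) \in \Gamma^\infty$. Hence $F(c)$ is non-empty and
  contains $Z$. By Proposition~\ref{pr:round}, $P_{v_0}$ meets $T_n$, and
  $Y \subseteq \Phi(P)$.

  In particular, $Y$ is stable. By Proposition~\ref{pr:remove}, we may take
  $P_{v_0} = \{u \mid \ell_n(u) \geq 1\}$ and $P_v = \K^4$ for the other nodes.
  But this $P_{v_0}$ does not meet $T_n$, a contradiction. \qed
\end{proof}

\begin{proposition}
  \label{pr:unbounded}
  For every $\alpha < \wck$, there is $n \in N$ such that the depth of
  $\HSys_n$ exceeds $\alpha$. Also, $X^{\alpha+1} \neq X^\alpha$.
\end{proposition}
\begin{proof}
  Let $N_\beta = \{ n \in \N^2 \mid D^\beta_{v_0} \cap T_n = \emptyset \}$. By
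  Propositions~\ref{pr:depth} and~\ref{pr:equivalence}, $N$ is the increasing
  union of all the $N_\beta$. By Propositions~\ref{pr:depth}
  and~\ref{pr:survive}, the best sequence of $\HSys_*$ satisfies
  $\sigma(b_\alpha) = X^\alpha$. Thus $n \in N_\alpha$ iff
  $b_\alpha(s_{h_1}) \times b_\alpha(s_{h_2}) \times b_\alpha(s_{v_0})$ is
  disjoint from $\{(u,u,u) \mid u \in B \cap T_n\}$. By
  Proposition~\ref{pr:upper-best}, $N_\alpha$ is hyperarithmetical, whereas $N$
  is not. So there is $n \in N \setminus N_\alpha$, and by
  Proposition~\ref{pr:depth} the depth of $\HSys_n$ exceeds $\alpha$. If we had
  $X^{\alpha+1} = X^\alpha$, the sequence would be constant from $\alpha$ on,
  and $N_\alpha$ would equal $N$. \qed
\end{proof}

We can now state the two main results.

\begin{proposition}
  \label{pr:main-best}
  For non-recursive systems over $\K$, the following hold.
  \begin{enumerate}
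    \item[(a)] Success of the analysis is $\Pi^1_1$-complete.
    \item[(b)] The greatest possible depth is $\wck$.
    \item[(c)] The depths of the systems on which the analysis succeeds are
    exactly the successor ordinals below $\wck$.
  \end{enumerate}
  The lower bounds are witnessed by safe linear systems whose predicates have
  at most five arguments, and which differ from each other in one clause.
\end{proposition}
\begin{proof}
  The upper bounds are in Proposition~\ref{pr:upper-best}, and we have seen
  that success occurs only at successor stages. Hardness in (a) is
  Proposition~\ref{pr:equivalence}. For (b), the best sequence of $\HSys_*$
  satisfies $\sigma(b_\alpha) = X^\alpha$, so by
  Proposition~\ref{pr:unbounded} it does not stabilise below $\wck$.

  For (c), let $\alpha < \wck$. By Proposition~\ref{pr:depth}, it suffices to
  find a trigger $(o,T)$ such that $T$ meets $D^\beta_o$ for all
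  $\beta < \alpha$ and does not meet $D^\alpha_o$. For $\alpha = 0$, take
  $T = \emptyset$.

  Let $\alpha = \beta+1$. We have $D^\alpha \neq D^\beta$, since otherwise
  $X^{\alpha+1} = X^\alpha$. So for some node $o$, an inequality $f \geq 0$
  holds on the closed set $D^\alpha_o$ and fails on $D^\beta_o$. Take
  $T = \{u \mid f(u) < 0\}$.

  Let $\alpha$ be a limit. From
  $X^{\beta+1} \subseteq D^\beta \subseteq X^\beta$, we get
  $X^\alpha = \bigcap_{\beta<\alpha} D^\beta = D^\alpha$. Since
  $X^{\alpha+1} \neq X^\alpha$, there are a node $v$ and a point
  $a \in X^\alpha_v$ outside $\rho(E_v(X^\alpha))$. Choose an inequality
  $f \geq 0$ that holds on $E_v(X^\alpha)$ and fails at $a$. For each link
  $(v,R,o)$, the definable set
  \[
    T_R = \{ u' \mid \exists u.\ (u,u') \in R \land f(u) < 0 \}
  \]
  is disjoint from $D^\alpha_o$. For $\beta < \alpha$, we have
  $a \in X^{\beta+1}_v \subseteq \rho(E_v(X^\beta))$, so $f$ is negative
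  somewhere on $E_v(X^\beta)$. This means that $T_R$ meets $D^\beta_o$ for some
  link $(v,R,o)$. There are finitely many links and the sets $D^\beta_o$
  descend, so one link works for all $\beta < \alpha$. Take its $o$ and $T_R$.
  \qed
\end{proof}

Note that the argument for (c) shows that a suitable trigger exists for each
$\alpha$. It does not compute the trigger from a notation for $\alpha$.

\begin{proposition}
  \label{pr:main-proofs}
  The existence of a polyhedral proof for a system over $\K$ is
  $\Pi^1_1$-complete. The lengths of shortest polyhedral proofs are below
  $\wck$, and their supremum is $\wck$. Both statements remain true for safe,
  linear, non-recursive systems whose predicates have at most five arguments.
\end{proposition}
\begin{proof}
  The upper bounds are in Proposition~\ref{pr:upper-proofs}, and hardness is
  Proposition~\ref{pr:equivalence}. Given $\alpha < \wck$, take $n \in N$ from
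  Proposition~\ref{pr:unbounded}. Then $\HSys_n$ has a polyhedral proof, and
  the length of every such proof is at least the depth, which exceeds $\alpha$.
  \qed
\end{proof}

\section{The Number of Rounds for Templates}

Our construction uses inequalities in infinitely many directions. We now show
that this is necessary. A \emph{template domain} fixes for every predicate a
finite non-empty set of linear forms with integer coefficients (the zero form
for a nullary predicate). An element is given by a vector that assigns to every
form an upper bound in $\K \cup \{\pm\infty\}$. Intervals and octagons are
examples. The sets of atoms described in this way are preserved by arbitrary
intersections. So they can take the place of closed sets in the definitions of
$\rho$, $F$, the best sequence and the depth.

\bparagraph{Example 3 -- Several Limits with Intervals.}
Given $m \geq 1$, take the following clauses for $1 \leq i \leq m$:
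\begin{align*}
  s_i(x) &\leftarrow x \geq 0 &
  \pfalse &\leftarrow p_i(x,x) \\
  p_i(x,x+1) &\leftarrow s_i(x) &
  p_{i+1}(0,0) &\leftarrow p_i(x,x) \quad (i < m)
\end{align*}
Suppose that the predicates with index below $i$ are empty, that $s_i$ and
$p_i$ are at $[k,\infty)$ and $[k,\infty)^2$, and that the later ones are at
$[0,\infty)$ and $[0,\infty)^2$. The forward analysis gives $p_i$ the box
$[k,\infty) \times [k+1,\infty)$. The backward analysis keeps the hull of its
diagonal, which is $[k+1,\infty)^2$, and reduces $s_i$ to $[k+1,\infty)$. For
$j > i$, the atom $p_j(0,0)$ is still produced, and nothing changes. The first
round from $\Atoms$ leads to this situation with $i = k = 1$. By induction, it
holds at every positive stage $\omega\cdot(i-1)+k$. So
$b_{\omega \cdot m} = \{\pfalse\}$, and the analysis succeeds with depth
$\omega \cdot m + 1$.

\begin{proposition}
  \label{pr:templates}
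  In a template domain, every system over $\K$ has depth below $\omega^2$. For
  intervals, the supremum of the depths is $\omega^2$.
\end{proposition}
\begin{proof}
  Example 3 gives the lower bound. For the upper bound, let $G$ map a vector of
  bounds that describes $b$ to the least vector that describes $F(b)$. This map
  is monotone. Let $a^0 = (+\infty,\dots,+\infty)$ and
  $a^{\alpha+1} = G(a^\alpha)$, with infima at limits. This sequence descends,
  and $a^\alpha$ describes $b_\alpha$. Assume that
  $a^{\alpha+1} \neq a^\alpha$ for all $\alpha < \omega^2$.

  Let $I$ be the set of coordinates that are not eventually constant below
  $\omega^2$. It is non-empty. There is $k_0 \in \N$ such that for
  $\omega \cdot k_0 \leq \alpha < \omega^2$, the coordinates outside $I$ are
  constant and those in $I$ are finite. Over $\Z$, this is already a
  contradiction: some coordinate in $I$ decreases infinitely often in the next
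  $\omega$ steps, and so reaches $-\infty$.

  Over $\R$, fix the coordinates outside $I$ at their final values. We then
  regard $G$ as a map from $\R^I$ to $(\R \cup \{\pm\infty\})^I$, and the later
  $a^\alpha$ as points of $\R^I$. After a case split on the infinite bounds,
  the conditions \eqref{eq:round} and the leastness of a vector are first-order
  statements of linear real arithmetic (cf.\ \cite{monniaux10}). Hence $G$ is
  first-order definable with real parameters, and so is the set $U$ of points
  where it is discontinuous. By quantifier elimination, $U$ is a finite union
  of convex sets.

  Let $k > k_0$. As $j \to \infty$, both $a^{\omega\cdot(k-1)+j}$ and its image
  under $G$ tend to $a^{\omega \cdot k}$, while
  $G(a^{\omega \cdot k}) \neq a^{\omega \cdot k}$. So
  $a^{\omega \cdot k} \in U$. One convex part of $U$ contains infinitely many
  of these points. By the choice of $I$, it contains two points $a$ and $a'$
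  with $a < a'$ in every coordinate. It then contains
  $a(\tau) = a + \tau(a'-a)$ for all $\tau \in [0,1]$.

  The map $\tau \mapsto G(a(\tau))$ is monotone, so it is continuous at some
  $\tau \in (0,1)$. For small $\varepsilon > 0$, the points between
  $a(\tau-\varepsilon)$ and $a(\tau+\varepsilon)$ form a neighbourhood of
  $a(\tau)$. On this neighbourhood, $G$ lies between $G(a(\tau-\varepsilon))$
  and $G(a(\tau+\varepsilon))$. Thus $G$ is continuous at $a(\tau)$, which
  contradicts $a(\tau) \in U$. \qed
\end{proof}

\section{Related Work}

P.~Cousot and R.~Cousot describe iterated forward and backward analysis for
transition systems and for logic programs \cite{cc92,cc99}, and the
construction of fixed points by transfinite iteration \cite{cc79}. The scheme
that we study, with its restricted pre-condition, is due to A.~Bakhirkin and
D.~Monniaux \cite{bm17}. B.~Kafle and J.~P.~Gallagher \cite{kg15} propagate
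constraints in both directions by means of a query-answer transformation.
Recently, E.~Frenkel, K.~L.~McMillan, O.~Padon and S.~Shoham \cite{fmps26}
studied incremental safety proofs with forward and backward steps, and showed
that each of their rules adds proof power for restricted classes of formulas.
Their proofs are finite. We are not aware of earlier work that determines the
ordinal length of the alternation in a numeric domain.

The closest hardness results concern a single forward analysis. D.~Monniaux
proved that the existence of a safe polyhedral invariant is undecidable, first
with a quadratic guard \cite{monniaux19} and then for linear arithmetic over
$\Z$ or $\mathbb{Q}$ with six variables \cite{monniaux26}. Our functions
$\ell_n$ and identity \eqref{eq:shift} are two-dimensional versions of his
slack functions and their behaviour under shifts. He also adds a large multiple
of a non-negative function to an inequality, as we do in
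Proposition~\ref{pr:hull}. His problem is recursively enumerable, and it is
decidable without loops. In his reduction the program executes the counter
machine, while in ours no derivable atom ever takes a machine step.

The hardness of recurrence is due to D.~Harel, A.~Pnueli and J.~Stavi
\cite{hps83}, and R.~Alur and T.~A.~Henzinger \cite{ah94} state it for
two-counter machines. Replacing an ``infinitely often'' condition by a
countdown that is chosen afresh is a technique from the study of fairness
\cite{ao83}. Computable ordinals are known to arise for programs with countable
non-determinism \cite{ap86} and for hybrid systems \cite{bournez99}. In those
settings, they measure the difficulty of the concrete semantics. For our
systems, the concrete semantics is trivial.

\section{Conclusion and Future Work}

We determined how long the alternation of forward and backward analyses can
remain productive for CHCs in linear arithmetic. For templates, the bound on
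the best sequence is $\omega^2$. For polyhedra, it is $\wck$, both for the best
sequence on non-recursive systems and for shortest polyhedral proofs on
arbitrary systems. In both polyhedral settings, eventual success is
$\Pi^1_1$-complete. Hence no acceleration technique can reproduce the verdict
of unlimited polyhedral alternation, even on loop-free programs. This does not
prevent other methods from proving the same systems safe.

We leave three questions open. \emph{First}, our lower bounds use five
arguments per predicate. With one argument, closed sets are intervals and
Proposition~\ref{pr:templates} applies. We do not know what happens with two,
three or four. \emph{Second}, Proposition~\ref{pr:upper-best} does not cover
the best sequence of a recursive system, where a single round already contains
infinite fixed point computations. \emph{Finally}, the best sequence may leave
the domain of polyhedra, and a polyhedral proof need not descend. It would be
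interesting to know which depths are possible when the best sequence itself
consists of polyhedra.

\begin{thebibliography}{99}

\bibitem{ah94}
Alur, R., Henzinger, T.A.: A really temporal logic. J. ACM 41(1) (1994)

\bibitem{ao83}
Apt, K.R., Olderog, E.R.: Proof rules and transformations dealing with
fairness. Sci. Comput. Program. 3(1) (1983)

\bibitem{ap86}
Apt, K.R., Plotkin, G.D.: Countable nondeterminism and random assignment.
J. ACM 33(4) (1986)

\bibitem{bm17}
Bakhirkin, A., Monniaux, D.: Combining forward and backward abstract
interpretation of Horn clauses. In: SAS 2017. LNCS, vol. 10422. Springer
(2017). arXiv:1707.01277

\bibitem{bournez99}
Bournez, O.: Achilles and the Tortoise climbing up the hyper-arithmetical
hierarchy. Theor. Comput. Sci. 210(1) (1999)

\bibitem{cc79}
Cousot, P., Cousot, R.: Constructive versions of Tarski's fixed point theorems.
Pacific J. Math. 82(1) (1979)

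\bibitem{cc92}
Cousot, P., Cousot, R.: Abstract interpretation and application to logic
programs. J. Log. Program. 13(2--3) (1992)

\bibitem{cc99}
Cousot, P., Cousot, R.: Refining model checking by abstract interpretation.
Autom. Softw. Eng. 6(1) (1999)

\bibitem{fmps26}
Frenkel, E., McMillan, K.L., Padon, O., Shoham, S.: Simplifying safety proofs
with forward-backward reasoning and prophecy. Proc. ACM Program. Lang.
10(PLDI), Article 263 (2026). arXiv:2604.15266

\bibitem{gs66}
Ginsburg, S., Spanier, E.H.: Semigroups, Presburger formulas, and languages.
Pacific J. Math. 16(2) (1966)

\bibitem{hps83}
Harel, D., Pnueli, A., Stavi, J.: Propositional dynamic logic of nonregular
programs. J. Comput. Syst. Sci. 26(2) (1983)

\bibitem{hinman78}
Hinman, P.G.: Recursion-Theoretic Hierarchies. Springer (1978)

\bibitem{kg15}
Kafle, B., Gallagher, J.P.: Constraint specialisation in Horn clause
verification. In: PEPM 2015, pp. 85--90. ACM (2015)

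\bibitem{minsky67}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{monniaux10}
Monniaux, D.: Automatic modular abstractions for template numerical
constraints. Log. Methods Comput. Sci. 6(3) (2010)

\bibitem{monniaux19}
Monniaux, D.: On the decidability of the existence of polyhedral invariants in
transition systems. Acta Informatica 56(4), 385--389 (2019)

\bibitem{monniaux26}
Monniaux, D.: The existence of polyhedral invariants is undecidable for linear
systems. arXiv:2609.31146 (2026)

\bibitem{spector61}
Spector, C.: Inductively defined sets of natural numbers. In: Infinitistic
Methods, pp. 97--102. Pergamon (1961)

\end{thebibliography}

\appendix

\section{Proofs}
\label{apx:proofs}

\bparagraph{Codes.}
A \emph{code} is a set $S$ of pairs $(p,f)$, where $p$ is a predicate and $f$
is a rational affine function of its arguments. We identify such pairs with
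natural numbers. A code denotes the closed set
\[
  [S] = \{ p(u) \mid f(u) \geq 0 \text{ for all } (p,f) \in S \}.
\]
A union of codes denotes the intersection of the corresponding sets. The
\emph{full code} of a set of atoms $X$ consists of all $(p,f)$ such that
$f \geq 0$ on $X(p)$. It denotes $\rho(X)$.

We claim that the statement
\begin{equation}
  \label{eq:disjoint}
  \big([S_1](p_1) \times \dots \times [S_k](p_k)\big) \cap L = \emptyset
\end{equation}
is arithmetical in the codes $S_i$, the predicates $p_i$ and the formula for
the definable set $L$. Over $\Z$, this is immediate. Over $\R$, the set $L$ is
a finite union of sets given by conjunctions of strict and non-strict
inequalities. So it is the union of the bounded polyhedra that it contains, and
this containment is decidable. By compactness, a bounded polyhedron is disjoint
from the product iff it is disjoint from the product given by some finite
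subsets of the $S_i$. For given finite subsets, this is decidable too. The
claim follows.

\begin{proof}[of Proposition~\ref{pr:upper-best}]
  Let $\Delta(S)$ be the full code of $F([S])$. This operator is monotone. The
  validity of an inequality on $\post([S])(p)$, or on $\pre{[S]}([S'])(p)$, is
  a finite conjunction of statements \eqref{eq:disjoint}, one for each relevant
  occurrence of $p$ in a clause. By \eqref{eq:sweep}, $\Delta$ is obtained by
  composing finitely many such operations and unions of codes. So it is
  arithmetical, and a formula for it can be computed from the system.

  By induction, $[\Delta^\alpha] = b_\alpha$. Since $\Delta$ stabilises by
  stage $\wck$, so does the best sequence. The set $\Delta^\infty$ is the full
  code of the final element, so the analysis succeeds iff
  $(\pfalse,-1) \in \Delta^\infty$. This is a $\Pi^1_1$ condition. If it holds,
  then $(\pfalse,-1) \in \Delta^\alpha$ for some $\alpha < \wck$, and hence
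  $b_{\alpha+1} = \emptyset$. Finally, by the claim, the relation in the
  proposition is arithmetical in $\Delta^\alpha$, which is hyperarithmetical
  for $\alpha < \wck$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{pr:upper-proofs}]
  Let $Z = \bigcap \Gamma^\infty$. If $c \supseteq Z$ and $c \to c'$, then
  $c' \in \Gamma^\infty$, and so $c' \supseteq Z$. By induction, every element
  of a polyhedral proof contains $Z$. So if a proof exists, then
  $Z = \emptyset$, and $\emptyset \to \emptyset$ gives
  $\emptyset \in \Gamma^\infty$.

  For the converse, we arrange all stages of $\Gamma$ in one sequence. For each
  ordinal $\beta$, consider the pairs of polyhedral sets $(c,c')$ with
  $c \supseteq \bigcap \Gamma^\beta$ and $c \to c'$. There are countably many,
  and $(\Atoms,\Atoms)$ is one of them. Enumerate them by $j \in \N$, with
  repetitions if necessary. For the $j$-th pair, put $c$ at position
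  $\omega^2\cdot\beta + \omega\cdot j$, and put $c'$ at the positions
  $\omega^2\cdot\beta + \omega\cdot j + k$ for $1 \leq k < \omega$.

  Position $0$ holds $\Atoms$, because $\Gamma^0$ is empty. The successor
  condition holds because $c \to c'$ and $c' \to c'$. By induction on $\beta$,
  every member of $\Gamma^\beta$ occurs before position $\omega^2\cdot\beta$,
  which gives the limit condition. Thus, if $\emptyset \in \Gamma^\alpha$, an
  initial part of this sequence is a polyhedral proof of length below
  $\omega^2\cdot\alpha$.

  It remains to see that $\Gamma$ is arithmetical, uniformly in the system,
  when polyhedral sets are represented by finite codes. For polyhedral $c$, $d$
  and $c'$, the conditions \eqref{eq:round} are decidable, since
  $\rho(\post(d))$ is a computable polyhedron. So $c \to c'$ is recursively
  enumerable. The inclusion $c \supseteq \bigcap S$ says that for every $p$,
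  the set $(\bigcap S)(p)$ is disjoint from the complement of $c(p)$, and this
  has the form \eqref{eq:disjoint}. Hence $\emptyset \in \Gamma^\infty$ is a
  $\Pi^1_1$ condition. When it holds, $\emptyset \in \Gamma^\alpha$ for some
  computable $\alpha$, and then $\omega^2\cdot\alpha$ is computable as well.
  \qed
\end{proof}

\end{document}
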